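# Learning Partial Policies to Prune Both Players: The Price of an Opponent in Reductions to I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial policy speeds up tree search by keeping only $k$ of the $m$ actions at each state. Pinto and Fern showed that, in an MDP, a supervised learner with expected Q-cost $\Delta$ yields a partial policy whose depth $D$ search has regret at most $\Delta D$. We ask what becomes of this guarantee when the tree contains an opponent whose moves are pruned too. We first determine the best possible guarantee, over all learning algorithms, up to an absolute constant. For small $\Delta$, the factor $D$ becomes $\min\{N,\ M\ln N/\ln M\}$, where $N=k^{(D-1)/2}$ and $M=\binom mk$. We then show that widening is a costly remedy, since a bound linear in depth can require nearly $kD$ actions per state. Finally, we remove the exponential factor by changing the search. If promising moves are searched again under independently redrawn pruning, then regret $O(\Delta D)$ is achieved with an expected branching factor of at most $3k$, even in games with chance.

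**Keywords:** partial policy, game-tree search, forward pruning, imitation learning, reductions

## 1. Introduction

The depth that lookahead search can reach is limited by the number of moves it considers at each state. Pinto and Fern (2017) proposed learning a *partial policy*, which selects a small set of moves to consider, and reduced this task to i.i.d. supervised learning. Their strongest reduction, FT-QCM, charges a set its *Q-cost*, the value lost by the best move in the set. If the expected Q-cost is at most $\Delta$ at each depth, then the root decision of the pruned search has expected regret at most $\Delta D$ (their Theorem 5). The bound does not depend on the number of actions or on how many are kept.

Their framework is illustrated with Chess, and one of their two benchmarks is a two-player game. The analysis, however, is for MDPs, where any opponent is part of the environment. A Chess program instead searches the moves of both players and must prune both. This raises the question studied here: does accurate supervised learning still imply good decisions when the partial policy also prunes the opponent?

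There is a reason for doubt. A chance node averages the pruning errors below it, while an opponent node seeks them out. The search may therefore reject a good move because, in one line among many, the replies that would have held the position were pruned.

We give matching bounds on this effect. It is exponentially large, and no choice of training distributions or way of combining hypotheses avoids it. We then show that the effect comes from committing to one action set per state. The same supervised learner supports a bound linear in $D$ once the search may examine a move more than once, with different pruning each time. Table 1 summarizes the results.

| Setting | Moves searched per node | Worst-case regret |
|---|---|---|
| MDP, partial policy (Pinto and Fern, 2017) | $k$ | at most $\Delta D$ |
| Game, partial policy (Theorems 3, 5) | $k$ | $\Theta(\Delta\min\{N,\ M\ln N/\ln M\})$ |
| Game, wider partial policy (Theorem 6) | $K$, with $j=\lfloor K/k\rfloor$ | between $k^{L/j-3}\Delta/140$ and $2D(jk)^{L/j}\Delta$ |
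| Game, checked search (Theorems 8, 9) | $k+2\sqrt k$ | at most $24k\Delta D$ |
| Game, checked search (Corollary 10) | $3k$ | $O(\Delta D)$ |

Table 1: Guarantees for $D=2L+1$. The lower bounds hold in the parameter ranges stated in the theorems. For checked search, the middle column bounds an expectation and counts repeated moves.

## 2. Problem Setup

We consider alternating zero-sum games with perfect information and chance. This section describes their search trees, the effect of pruning, and the learning problem.

### 2.1 Game Tree Search

The action set is $A=\{1,\dots,m\}$. The search depth is $D=2L+1$ with $L\ge1$, so that the searching player, Max, moves first and last. The state set is finite, and each state includes its depth. Max moves at even depths and Min at odd depths.

Action $a$ at state $s$ pays Max a reward $R(s,a)\ge0$ and leads to a state drawn from $P(\cdot|s,a)$, which has at most $b$ outcomes. The rewards along any path sum to at most 1. An action *ends the game* if it leads to a chain of dummy states with no rewards.

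Let $T(s_0)$ be the full tree below a root $s_0$. Its values are $V^*=0$ at depth $D$ and
$$Q^*(s,a)=R(s,a)+\sum_{s'}P(s'|s,a)V^*(s'),$$
where $V^*(s)$ is the maximum of $Q^*(s,\cdot)$ at Max states and the minimum at Min states. The *regret* of a root action $a$ is $V^*(s_0)-Q^*(s_0,a)$.

### 2.2 Pruning Both Players

A *partial policy* $\psi$ maps states to nonempty action sets. It has *width* $K$ if every set has at most $K$ elements. Removing the actions outside $\psi(s)$ at every state $s$ gives the pruned tree $T_\psi(s_0)$, with values $V^\psi$ and $Q^\psi$. The search plays the action in $\psi(s_0)$ that maximizes $Q^\psi(s_0,\cdot)$, breaking ties by index. We write $\mathrm{REG}(\mu_0,\psi)$ for the expected regret of this action when $s_0\sim\mu_0$.

The Q-cost of a set $B$, for either player, is
$$C(s,B)=\min_{a\in B}|V^*(s)-Q^*(s,a)|\in[0,1].$$

### 2.3 Learning Problem

Fix $2\le k<m$ and $0<\Delta\le1$. Offline, we can sample roots from $\mu_0$ and solve their trees exactly. We also have a possibly randomized algorithm SETLEARN. It takes i.i.d. states labeled with their action costs and returns a function $h$ from states to sets of exactly $k$ actions.

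We call SETLEARN *$\Delta$-accurate* for a game if, for every state distribution $\nu$, training on a sample from $\nu$ gives
$$E[C(s,h(s))]\le\Delta .$$
The expectation is over training and a fresh $s\sim\nu$. Our upper bounds use this property only for the distributions that our algorithm generates. Our lower bounds supply it for all distributions. The goal is to turn $\Delta$-accuracy into small regret.

The training distributions used for MDPs do not suffice. Suppose that root action 1 leads to a Min state $x$, and every other root action ends the game with reward $1/2$. At $x$, action $m$ ends the game with reward 0 and the others end it with reward 1. The three algorithms of Pinto and Fern train along optimal or best retained actions, so if they keep $\{1,\dots,k\}$ at the root, they never visit $x$. Keeping $\{1,\dots,k\}$ everywhere then has zero training cost and regret $1/2$.

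## 3. Learning Partial Policies for Games

We now determine the best guarantee available to any algorithm that outputs a partial policy. Define
$$N=k^L,\qquad M=\binom mk,\qquad \Phi=\min\Big\{N,\ \frac{M\ln N}{\ln M}\Big\}.$$
Here $N$ counts the sequences of opponent moves in a pruned tree, and $M$ counts the possible action sets.

All of our upper bounds start from Algorithm 1. It applies multiplicative weights (Freund and Schapire, 1997), with the weights normalized separately within each tree. Let $S(s_0)$ be the set of states of depth less than $D$ in $T(s_0)$, so that $|S(s_0)|\le(mb)^D$.

**Algorithm 1** Whole-tree training.

1. Let $I=\lceil 2D\log_2(mb)/\Delta\rceil$.
2. For $i=1,\dots,I$:
   - Let $w_i(s)=2^{\sum_{i'<i}C(s,h_{i'}(s))}$.
   - Define $\nu_i$ by drawing $s_0\sim\mu_0$ and then $s\in S(s_0)$ with probability proportional to $w_i(s)$.
   - Let $h_i$ be the output of SETLEARN on an i.i.d. sample from $\nu_i$.
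3. Return the ensemble $h_1,\dots,h_I$.

We need two lemmas. The first shows that the ensemble is accurate, on average over its members, even at the worst state of a fresh tree. Let
$$\gamma(s_0)=\max_{s\in S(s_0)}\frac1I\sum_{i=1}^I C(s,h_i(s)).$$

**Lemma 1** *If SETLEARN is $\Delta$-accurate, then $E[\gamma(s_0)]\le2\Delta$, where the expectation is over training and a fresh $s_0\sim\mu_0$.*

**Proof** Fix $s_0$. Let $W_i=\sum_{s\in S(s_0)}w_i(s)$, and let $c_i$ be the mean of $C(s,h_i(s))$ under the weights $w_i/W_i$. Since $2^x\le1+x$ on $[0,1]$, we have $W_{i+1}\le W_ie^{c_i}$. Hence
$$2^{I\gamma(s_0)}\le W_{I+1}\le(mb)^De^{\sum_ic_i}.$$
The average of $c_i$ over $s_0$ is the cost of $h_i$ on $\nu_i$, so $E[c_i]\le\Delta$. Taking logarithms and then expectations gives $E[\gamma(s_0)]\le\Delta/2+\Delta/\ln2\le2\Delta$. ■

The second lemma describes how pruning errors reach the root. Given $\psi$, let $a^\circ(s)$ be the least action in $\psi(s)$ that attains $C(s,\psi(s))$. For each player $X$, set $U_X=0$ at depth $D$, write $\bar U_X(s,a)=\sum_{s'}P(s'|s,a)U_X(s')$, and define
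$$U_X(s)=\begin{cases}C(s,\psi(s))+\bar U_X(s,a^\circ(s))&\text{if $X$ moves at $s$,}\\ \max_{a\in\psi(s)}\bar U_X(s,a)&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 2** *The regret of the pruned search at $s_0$ is at most $U_{\rm Max}(s_0)+U_{\rm Min}(s_0)$.*

**Proof** We show that $V^\psi\ge V^*-U_{\rm Max}$ by backward induction. The hypothesis at the next depth gives $Q^\psi(s,a)\ge Q^*(s,a)-\bar U_{\rm Max}(s,a)$. At a Max state, apply this to $a^\circ(s)$. At a Min state, apply it to the action attaining $V^\psi(s)$ and use $Q^*(s,a)\ge V^*(s)$. Symmetrically, $V^\psi\le V^*+U_{\rm Min}$.

If the search plays $a$, its regret equals
$$[V^*(s_0)-V^\psi(s_0)]+[Q^\psi(s_0,a)-Q^*(s_0,a)].$$
The first term is at most $U_{\rm Max}(s_0)$. The second is at most $\bar U_{\rm Min}(s_0,a)\le U_{\rm Min}(s_0)$. ■

### 3.1 FSS: Frequent Set Sampling

It remains to turn the ensemble into one partial policy. A random member has small expected cost but may occasionally have a large cost, which the opponent will find. Frequent Set Sampling (FSS) limits this risk by ignoring sets that few members return.

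Call a set *frequent* at $s$ if at least a fraction $1/(2M)$ of the members return it there. FSS draws an independent random ordering of the ensemble for each depth. It defines $\psi(s)$ as the first frequent set returned at $s$ in the ordering for that depth.

**Theorem 3** *If SETLEARN is $\Delta$-accurate, then FSS returns a partial policy of width $k$ with $E[\mathrm{REG}(\mu_0,\psi)]\le24\,\Phi\Delta$.*

**Proof** Condition on the ensemble and on $s_0$, and write $\gamma=\gamma(s_0)$. If $\gamma=0$ the regret is zero, so assume $\gamma>0$. For $s\in S(s_0)$, let $Z=C(s,\psi(s))$.

Every frequent set has cost at most $2M\gamma$. More than half of the members return frequent sets, and $\psi(s)$ comes from a uniformly random one of those members. Thus
$$0\le Z\le2M\gamma,\qquad E[Z]\le2\gamma.$$
Also, $\psi(s)$ is independent of the values of $U_X$ at greater depths.

Let $u_d$ be the largest $E[U_X(s)]$ over depth $d$ states of the tree. By Equation 1, $u_d\le2\gamma+u_{d+1}$ when $X$ moves. Otherwise $u_d\le ku_{d+1}$, since a maximum is at most a sum. Therefore
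$$E[U_X(s_0)]\le2\gamma\sum_{i=0}^Lk^i\le4\gamma N.$$

For the other bound, let $\lambda=(\ln M)/(2M\gamma)$. Convexity gives
$$E[e^{\lambda Z}]\le1+(M-1)\frac{E[Z]}{2M\gamma}\le2\le k.$$
Let $v_d$ be the largest $E[e^{\lambda U_X(s)}]$ at depth $d$. Jensen's inequality gives $E[e^{\lambda\bar U_X(s,a)}]\le v_{d+1}$, so both cases of Equation 1 yield $v_d\le kv_{d+1}$. Hence $v_0\le k^D\le N^3$, and
$$E[U_X(s_0)]\le\frac{3\ln N}{\lambda}=6\gamma\,\frac{M\ln N}{\ln M}.$$
By Lemma 2 the expected regret at $s_0$ is at most $12\gamma\Phi$. Lemma 1 completes the proof. ■

### 3.2 A Matching Lower Bound

We next show that no algorithm does substantially better. A *learner* is any randomized procedure that inspects the complete trees below at most $n$ roots of its choice, calls SETLEARN any number of times, and outputs a partial policy. The budget $n$ is arbitrary, except that it may not grow with the number of roots, which would allow memorizing the game.

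The next lemma gives a family of hard games. In these games, a learner that keeps few opponent lines overlooks real refutations, and one that keeps many finds false ones.

**Lemma 4** *Let $\mathcal F$ be a distribution over proper subsets of $A$, and let $\mathcal B$ be a distribution over $k$-subsets. Assume that*

1. *$\Pr_{B\sim\mathcal B}(B\subseteq F)\le\delta$ for every $F$ in the support of $\mathcal F$, and*
2. *$\Pr_{F\sim\mathcal F}(B'\subseteq F)\ge p$ for every set $B'$ of at most $K$ actions.*

*Let $c=\Delta/\delta$, and let $t,r$ be positive integers with $tr\le L$ and $2tc\le1$. Put $u=1-(1-p)^{k^r}$ and $\theta=\Pr(\mathrm{Bin}(t,u)>t/2)$. Then for every learner with output width $K$, there are a deterministic game, a root distribution and a $\Delta$-accurate SETLEARN for which $E[\mathrm{REG}(\mu_0,\psi)]\ge tc\theta/16$.*

**Proof** We draw the game at random. Let $\mu_0$ be uniform over $2n$ roots with disjoint trees and independent hidden data. Below each root are Min states $x_w$ and Max states $y_w$, indexed by words $w$ over $\{1,\dots,k\}$. A *line* is a word of length $tr$. Rewards not mentioned below are zero.

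- At the root, action 1 *enters* and leads to $x_\emptyset$. Every other action *declines*, ending the game with reward $3tc/2$.
- At $x_w$, an action $a\le k$ leads to $y_{wa}$. Every other action ends the game with reward $(2t-\lfloor|w|/r\rfloor)c$, the most that Max could still collect.
- If $r$ does not divide $|w|$, then action 1 at $y_w$ leads to $x_w$ and the other actions end the game.
- If $r$ divides $|w|$, then $y_w$ is a *test*, with an independent hidden set $F_w\sim\mathcal F$. Actions outside $F_w$ pay $c$. All actions lead to $x_w$, or end the game if $w$ is a line.
- If $w$ is a line, every action at $y_w$ pays an additional $tc$, unless $w$ is the hidden *refutation*. With probability $1/2$ there is no refutation. Otherwise it is a uniformly random line.

Max can pass every test. Entering is therefore worth $2tc$ without a refutation and $tc$ with one. In both cases the wrong root decision has regret $tc/2$.

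Let SETLEARN ignore its input, draw $B\sim\mathcal B$, and return $B$ at tests and $\{1,\dots,k\}$ elsewhere. Its expected cost is at most $c\delta=\Delta$ at each test and is zero at every other state. It is thus $\Delta$-accurate for every realization of the game, and it reveals no hidden data.

Condition on the learner's observations and its output $\psi$. At least half of the roots were not inspected, and their hidden data retain the original distribution. Fix such a root and define
$$e_0=\Pr(\text{decline}\mid\text{no refutation}),\qquad e_1=\Pr(\text{enter}\mid\text{refutation}).$$
We claim that $e_0+e_1\ge\theta/2$. If $\psi$ does not allow both entering and declining, then $e_0+e_1=1$, so assume that it allows both. Call a line $w$ *retained* if $y_w$ occurs in $T_\psi$, and let $f$ be the fraction of lines retained.

First, draw the hidden sets and a uniform line $w$, and compare the games with and without $w$ as the refutation. If $w$ is not retained, the two pruned trees coincide, and their common decision is wrong in one of the games. Thus $e_0+e_1\ge1-f$.

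Second, suppose there is no refutation. The events $\psi(y_w)\subseteq F_w$ are independent across tests, and each has probability at least $p$. Using auxiliary coins, we can therefore *mark* each test independently with probability exactly $p$, in such a way that $\psi(y_w)\subseteq F_w$ at every marked test.

Build a line in $t$ stages of $r$ letters. At each stage, choose uniformly among the extensions that end at a marked test, or among all $k^r$ extensions if there is none. By symmetry, the chosen extension is uniform and is independent of whether it is marked, an event of probability $u$. Different stages examine different tests. The resulting line is therefore uniform and independent of its number of marks, which is distributed as $\mathrm{Bin}(t,u)$.

With probability $f\theta$, this line is retained and has more than $t/2$ marks. By following it in $T_\psi$, Min holds Max strictly below $3tc/2$, so the search declines. Thus $e_0\ge f\theta$, and
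$$e_0+e_1\ge\max\{1-f,\ f\theta\}\ge\theta/2.$$

The expected regret at an uninspected root is $(tc/4)(e_0+e_1)\ge tc\theta/8$. These roots have mass at least $1/2$. The stated bound holds on average over games, and hence for some fixed game. ■

**Theorem 5** *Let $\Delta\le1/(DM)$. For every learner with output width $k$, there are a deterministic game, a root distribution and a $\Delta$-accurate SETLEARN for which $E[\mathrm{REG}(\mu_0,\psi)]\ge\Phi\Delta/256$.*

**Proof** Apply Lemma 4 with $\mathcal F$ and $\mathcal B$ uniform over $k$-subsets. Then $\delta=p=1/M$ and $c=M\Delta$, and $2tc\le1$ for all $t\le L$.

If $N\le M$, take $t=1$ and $r=L$. Then $\theta\ge1-e^{-N/M}\ge N/(2M)$, and the regret is at least $N\Delta/32$.

If $N>M$, take $r=\lceil\log_kM\rceil$ and $t=\lfloor L/r\rfloor$. Since $k<M<k^L$, we have $r\le L$ and $r\le2\log_kM$. Hence $t\ge L/(2r)\ge\ln N/(4\ln M)$. Also $u\ge1-1/e$, so Markov's inequality applied to $t-\mathrm{Bin}(t,u)$ gives $\theta\ge1-2/e>1/4$. The regret is at least $\Delta M\ln N/(256\ln M)$. ■

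Theorems 3 and 5 show that the optimal amplification factor is $\Theta(\Phi)$. The regret itself can also be large. When $N\ge M$, the choice $t=1$, $r=L$ gives regret above $1/64$ at a Q-cost of only $1/(2M)$.

When $t=1$, every non-dummy state of the hard game is reached by a single path. The bounds obtained with $t=1$ therefore also hold for pruning rules that depend on the path from the root.

### 3.3 Wider Partial Policies

A natural response is to keep more actions than SETLEARN proposes. The next result shows that room for $j$ complete sets divides the exponent by about $j$, and that room for part of another set helps very little.

**Theorem 6** *Let $K\ge k$ and $j=\lfloor K/k\rfloor$.*

*(a) From any $\Delta$-accurate SETLEARN, one can learn a partial policy of width $K$ with expected regret at most $2D(jk)^{L/j}\Delta$.*

*(b) Suppose that $N^{1/j}\ge6k^3$, $m\ge KN^{1/j}$ and $\Delta\le N^{-1/j}$. Then every learner with output width $K$ has expected regret at least $k^{L/j-3}\Delta/140$ for some deterministic game, root distribution and $\Delta$-accurate SETLEARN.*

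**Proof** (a) For each depth, draw $j$ ensemble members independently, and let $\psi(s)$ be the union of their sets. Condition on the ensemble and $s_0$. The cost $Z$ of the union is the minimum of $j$ independent costs, each with mean at most $\gamma=\gamma(s_0)$. Since $Z^j$ is at most their product, $\|Z\|_j\le\gamma$.

Let $u_d$ be the largest $\|U_X(s)\|_j$ at depth $d$. When $X$ moves, Minkowski's inequality and independence across depths give $u_d\le\gamma+u_{d+1}$. Otherwise, bounding the $j$-th power of the maximum by a sum gives $u_d\le(jk)^{1/j}u_{d+1}$. Each move is preceded by at most $L$ moves of the other player, so
$$E[U_{\rm Max}(s_0)+U_{\rm Min}(s_0)]\le D(jk)^{L/j}\gamma.$$
Now apply Lemmas 1 and 2.

(b) Let $z=\lfloor N^{1/j}/(ek^3)\rfloor\ge2$, and fix $jz$ disjoint blocks of $k$ actions. Let $\mathcal B$ be uniform over the blocks. To draw $F$, choose $j$ blocks uniformly to be *spoiled*, pick one action uniformly from each other block, and let $F$ consist of all actions not picked. Condition 1 of Lemma 4 holds with $\delta=1/z$.

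A set $B'$ of at most $K$ actions contains at most $j$ complete blocks. These are all spoiled with probability at least $\binom{jz}{j}^{-1}\ge(ez)^{-j}$. If $B'$ meets an unspoiled block in $x\le k-1$ actions, it misses the picked action with probability
$$1-x/k\ge k^{-x/(k-1)},$$
by concavity of the logarithm. The picks are independent, and $K/(k-1)\le2j+1\le3j$. Condition 2 therefore holds with $p=(ezk^3)^{-j}\ge1/N$.

Take $t=1$ and $r=L$. Then $c=z\Delta\le1/2$ and $\theta\ge1-1/e$. Since $z\ge N^{1/j}/(2ek^3)$, Lemma 4 gives the result. ■

By part (b), a guarantee of $O(\Delta D)$ for all action spaces requires $L/j=O(\log D)$, that is, width $\Omega(kD/\log D)$. By part (a), width $O(kD\log(kD))$ suffices.

The obstacle is also present in small action spaces. Suppose that $K<m$ and $N\ge\binom mK$. Apply Lemma 4 with $\mathcal F$ uniform over $K$-subsets, $\mathcal B$ uniform over $k$-subsets, $\delta=(K/m)^k$, $t=1$ and $r=L$. For $\Delta\le\delta/2$, the regret is at least $(m/K)^k\Delta/32$.

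## 4. Search with Redrawn Pruning

In the hard games above, a false refutation is usually exposed by searching the same move again with other ensemble members. We now show that this works in every game and adds little to the branching factor.

### 4.1 CS: Checked Search

Checked Search (CS), given in Algorithm 2, has an integer parameter $\ell\ge1$. It draws a new ensemble member at every visit to a state and evaluates each retained move up to $2\ell$ times. The *score* of evaluations $X_1,\dots,X_{2\ell}$ is
$$Y=\min_{1\le i\le2\ell}\mathrm{med}(X_1,\dots,X_i),$$
where $\mathrm{med}$ denotes the $\lceil i/2\rceil$-th smallest of $i$ values. For $\ell=1$ this is the worse of two evaluations. Let $\chi(s)=1$ at Max states and $\chi(s)=-1$ at Min states.

**Algorithm 2** $\mathrm{CS}(s)$. Every call uses fresh randomness.

1. If $s$ has depth $D$, return 0.
2. Let $B$ be the set returned at $s$ by a uniformly random ensemble member, and let $\alpha=-\infty$.
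3. For each $a\in B$, in uniformly random order:
   - Let $y=+\infty$.
   - For $i=1,\dots,2\ell$, while $y>\alpha$, compute
   $$X_i=\chi(s)\Big[R(s,a)+\sum_{s'}P(s'|s,a)\,\mathrm{CS}(s')\Big]$$
   and set $y=\min\{y,\mathrm{med}(X_1,\dots,X_i)\}$.
   - If $y>\alpha$, set $\alpha=y$ and $\hat a=a$.
4. Return $\chi(s)\alpha$. At the root, play $\hat a$.

A move is abandoned only when its score cannot exceed $\alpha$. For the analysis, we may therefore imagine that all $2\ell$ evaluations of every move are drawn in advance. The final $\alpha$ is then the largest score, and $\hat a$ attains it.

### 4.2 Regret

Scoring at most doubles the expected underestimate of a move, while sharply reducing large overestimates. We state both effects using $(x)_+=\max\{x,0\}$, because bounds on convex functions survive averaging at chance nodes.

**Lemma 7** *Let $Y$ be the score of $2\ell$ independent copies of a bounded random variable $X$. For every real $v$ and $\tau>0$:*

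*(a) $E(v-Y)_+\le2E(v-X)_+$.*

*(b) If $E(X-v)_+\le\beta$, then $E(Y-v-\tau)_+\le(\beta/3)(4\beta/\tau)^\ell$.*

**Proof** Fix a threshold $y$ and let $q=\Pr(X>y)$. Consider the walk from zero that steps up when $X_i>y$ and down otherwise. Then $Y>y$ exactly when the walk is positive after each of its first $2\ell$ steps.

If $q>1/2$, a walk at height 1 ever reaches zero with probability $(1-q)/q$. Hence
$$\Pr(Y\le y)\le(1-q)+q\cdot\frac{1-q}{q}=2\Pr(X\le y).$$
This inequality is trivial for $q\le1/2$. Integrating over $y\le v$ proves (a).

The event $Y>y$ requires at least $\ell+1$ upward steps, so
$$\Pr(Y>y)\le\binom{2\ell}{\ell+1}q^{\ell+1}\le\frac{4^\ell}{3}q^{\ell+1}.$$
The last step holds because the three middle binomial coefficients sum to at most $4^\ell$. For $y\ge v+\tau$, Markov's inequality gives $q\le\beta/\tau$, and so $\Pr(Y>y)\le\frac13(4\beta/\tau)^\ell\Pr(X>y)$. Integrating over these $y$ proves (b). ■

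One player's underestimate is the other's overestimate. The error that is doubled at one depth is therefore reduced at the depth above.

**Theorem 8** *If SETLEARN is $\Delta$-accurate, then CS with the ensemble of Algorithm 1 has expected regret at most $24\,k^{1/\ell}\Delta D$.*

**Proof** Condition on the ensemble and $s_0$, and write $\gamma=\gamma(s_0)$. If $\gamma=0$ the search is exact. Otherwise let $\tau=12\gamma k^{1/\ell}$. Define the error from the mover's side as $\varepsilon(s)=\chi(s)(\mathrm{CS}(s)-V^*(s))$, and define offsets
$$x^+_{D-1}=x^-_{D-1}=0,\qquad x^+_d=x^-_{d+1}+\tau,\qquad x^-_d=x^+_{d+1}.$$
We show by backward induction that every $s\in S(s_0)$ at depth $d$ satisfies
$$E(\varepsilon(s)-x^+_d)_+\le\gamma,\qquad E(-\varepsilon(s)-x^-_d)_+\le3\gamma.\tag{2}$$
At depth $D-1$ the evaluations are exact, so $\varepsilon(s)=-C(s,B)$ and both bounds hold.

Now let $d<D-1$ and $q_a=\chi(s)Q^*(s,a)$. Since the players alternate, an evaluation $X_a$ of action $a$ satisfies $X_a-q_a=-\sum_{s'}P(s'|s,a)\varepsilon(s')$. Jensen's inequality and the induction hypothesis give
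$$E(X_a-q_a-x^-_{d+1})_+\le3\gamma,\qquad E(q_a-X_a-x^+_{d+1})_+\le\gamma.$$
The evaluations are independent of $B$. Let $Y_a$ be the score of $a$, and let $G=\max_{a\in B}(Y_a-q_a)$. Lemma 7(b) with $\beta=3\gamma$ gives $E(Y_a-q_a-x^+_d)_+\le\gamma/k$. Summing over $B$,
$$E(G-x^+_d)_+\le\gamma.\tag{3}$$
Since $\varepsilon(s)=\max_{a\in B}Y_a-\max_{a\in A}q_a\le G$, the first part of Equation 2 follows.

For the second part, let $a^\circ$ maximize $q_a$ over $B$. Then
$$-\varepsilon(s)\le C(s,B)+q_{a^\circ}-Y_{a^\circ}.$$
We have $E[C(s,B)]\le\gamma$, and Lemma 7(a) gives $E(q_{a^\circ}-Y_{a^\circ}-x^-_d)_+\le2\gamma$. This completes the induction.

At the root, the regret of $\hat a$ equals $-\varepsilon(s_0)+(Y_{\hat a}-q_{\hat a})$, which is at most $-\varepsilon(s_0)+G$. By Equations 2 and 3, its expectation is at most
$$x^+_0+x^-_0+4\gamma=(D-1)\tau+4\gamma\le D\tau.$$
Lemma 1 completes the proof. ■

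### 4.3 Search Cost

CS allows $2\ell k$ evaluations per call, but needs far fewer on average when $k$ is large.

**Theorem 9** *For every game and ensemble, the expected number of move evaluations made directly by one call of CS is at most*
$$\kappa=k+2\sum_{i=1}^{2\ell-1}k^{1-1/\lceil2\ell/i\rceil}\ \le\ k+\frac{2k}{k^{1/(4\ell)}-1}.$$
*In particular, $\kappa=k+2\sqrt k$ for $\ell=1$. The expected number of calls at depth $d$ is at most $(\kappa b)^d$.*

**Proof** Condition on $B$ and consider the $j$-th move in the random order. When it is reached, $\alpha$ is the largest of the preceding scores. At most one of the first $j$ moves has a strictly largest score, so this move's score exceeds $\alpha$ with probability at most $1/j$.

Given the move and $\alpha$, let $f_i$ be the probability that the walk of Lemma 7, with threshold $\alpha$, stays positive for $i$ steps. Then $E[f_{2\ell}]\le1/j$. For $1\le i<2\ell$, evaluation $i+1$ is performed with probability $E[f_i]$.

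A concatenation of positive walks is positive, so $f_i^{\lceil2\ell/i\rceil}\le f_{2\ell}$. Jensen's inequality gives $E[f_i]\le j^{-\xi}$, where $\xi=1/\lceil2\ell/i\rceil\le1/2$. Summing with $\sum_{j\le k}j^{-\xi}\le2k^{1-\xi}$ gives $\kappa$. The closed form follows from $\xi\ge i/(4\ell)$ and a geometric series.

Each evaluation makes at most $b$ calls, whose randomness is independent of the decision to make them. The last claim follows by induction on $d$. ■

**Corollary 10** *For every $k\ge2$, CS achieves expected regret $O(\Delta D)$ with $\kappa\le3k$. More generally, let $\eta>0$ and $\rho=(1+2/\eta)^4$. If $k\ge\rho$, then CS achieves expected regret at most $24\rho^2\Delta D$ with $\kappa\le(1+\eta)k$.*

**Proof** Take $\ell=\lfloor\log_\rho k\rfloor$, so that $\rho\le k^{1/\ell}\le\rho^2$, and apply Theorems 8 and 9. For the first claim, use $\eta=2$ when $k\ge16$, and $\ell=1$ otherwise. ■

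Linear dependence on $D$ is unavoidable for a search that examines only proposed moves. To see this, assume $L\Delta\le1$ and let declining pay $L\Delta/2$. Let entering lead to a chain in which action $m$ pays the same hidden amount, 0 or $\Delta$ with equal probability, at each of Max's $L$ turns, and no other action pays anything. The set $\{1,\dots,k\}$ always has Q-cost at most $\Delta$ but reveals nothing about the amount. The expected regret at an unseen root is then $L\Delta/4$.

### 4.4 Comparing CS with Partial Policies

Consider $m=36$ actions, 75% pruning ($k=9$) and depth $D=17$. Here $N\le M$, and the proof of Theorem 5 shows that every learner of width 9 can be made to amplify Q-cost by more than $10^6$. CS with $\ell=1$ amplifies it by at most $3672$, using at most 15 evaluations per node on average.

The case $\ell=1$ also shows where the improvement comes from. In a deterministic game, CS then computes ordinary minimax on a tree in which each non-root move list is the concatenation of two independently drawn sets. A move that appears in both sets is searched twice. Merging these duplicates looks harmless. In the games of Theorem 6(b), however, it produces a partial policy of width $2k$, whose amplification is at least $k^{L/2-3}/140$. Keeping the duplicates makes the difference between an exponential and a linear bound.

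## 5. Related Work

The closest work is that of Pinto and Fern (2017), from which we take partial policies, the root regret objective, Q-cost and the set learning interface. Their reductions build on forward training for imitation learning (Ross and Bagnell, 2010). Lemma 2 is a two-player form of their performance difference argument.

Forward pruning in games has been analyzed under probabilistic models of trees and errors (Smith and Nau, 1994). Lim and Lee (2006) bound the rate at which pruning errors reach the root. They find that errors on the opponent's moves can be more serious, and that error growth with depth outweighs the filtering done by minimax. The observation that minimax can amplify pruning errors is thus not new. Our results concern what remains after the best possible training, for which we know of no earlier bounds.

In multi-agent imitation learning, it is known that accuracy on expert trajectories does not prevent exploitation (Tang et al., 2024; Freihaut et al., 2025). The example in section 2.3 is of the same kind. Guarantees have been obtained for tabular and linear Markov games (Freihaut et al., 2025; Viano et al., 2026). That work evaluates policies that are executed directly, rather than a search restricted by them.

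Q-cost allows many moves to be equally correct. Learning with multiple correct answers has been studied online, where deterministic and randomized learnability differ (Raman et al., 2024), and in the PAC model (Hanneke et al., 2026). This multiplicity is essential to our lower bounds. Suppose instead that SETLEARN retains the move of one designated optimal policy with error $\epsilon$, and run Algorithm 1 with that zero-one cost. Whenever $\gamma(s_0)<1/(k+1)$, the $k$ most often returned actions include the designated move throughout the tree. The expected regret is then at most $2(k+1)\epsilon$. This is the voting argument of list learning (Charikar and Pabbaraju, 2023; Brukhim et al., 2023). It requires singling out one optimal move, the demand that Q-cost was introduced to avoid.

CS draws on several older ideas. Reducing errors by repetition inside a recursive computation goes back to Moore and Shannon (1956), and is used by Valiant (1984) and Feige et al. (1994). Taking the worse of two estimates appears in clipped double Q-learning (Fujimoto et al., 2018). Random ordering to limit expensive evaluations is used by Chan (1999). Verification searches (David-Tabibi and Netanyahu, 2002) and search over sampled actions (Hubert et al., 2021) are established in practice. Our contribution here is the linear regret bound from expected Q-cost alone, with real-valued payoffs and chance nodes, and its separation from every partial policy of comparable width.

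## 6. Summary and Future Work

We have determined, up to an absolute constant, how much supervised error is amplified when a learned partial policy prunes both players. The factor is $\Theta(\Phi)$, and widening restores a linear bound in general only at a width of nearly $kD$. Searching moves again under redrawn pruning restores it with a constant-factor increase in branching.

These results are worst-case, assume exact training labels, and have not been tested experimentally. It would be useful to measure how often false refutations occur in real games, and to combine CS with full alpha-beta cutoffs and with sampling at chance nodes. Transposition tables also deserve study, since returning a stored value removes the independence on which checking relies. Finally, we do not know the fewest calls to SETLEARN that suffice for a linear bound.
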